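# The power envelope of spectral window tests for Gaussian covariance matrices in ultra-high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Hu and Wang test the equality of two ultra-high dimensional covariance matrices by comparing the sample eigenvalues that fall in a short window. We ask how powerful a test can be if it sees only those eigenvalues. We find the exact asymptotic answer for two Gaussian samples of size $n$, arbitrary covariance matrices with eigenvalues bounded above and below, and dimension $p\asymp n^{\alpha_0}$, $\alpha_0>1$. The window lies in the bulk and has half-width $\eta\in[n^{-1+\tau},n^{-\tau}]$. The most powerful test of a simple null, linear or not, has power $\Phi(\sqrt{I_n}-z_{1-\alpha})+o(1)$. Here $I_n$ is an explicit quadratic form in the Chebyshev coefficients of the difference of the two limiting counting functions. If the common covariance matrix is unknown, the window is nonrandom and the two spectra are sufficiently close, the envelope is obtained by replacing $I_n$ with $I_n/2$. We identify the optimal kernel. For a single data split, we also determine when the detection rate of Ding, Hu and Wang is optimal, and show that another kernel or another window location can improve it by a power of $n$.

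## 1 Introduction

Consider two independent samples of $p$-dimensional vectors with covariance matrices $\Sigma_1$ and $\Sigma_2$, and the hypothesis
$$\mathbf H_0:\Sigma_1=\Sigma_2. \tag{1.1}$$
Ding, Hu and Wang [7] proposed a spectral test of (1.1) for dimensions far above both sample sizes. They draw three subsamples of a common size $n$. The median eigenvalue $\gamma$ of the third locates a window of half-width $\eta\ll1$. The eigenvalues of the other two are then summed over this window against an odd kernel. The advantage of working locally is that the null distribution does not depend on the populations.

This paper determines the price of working locally, in the regime
$$p\asymp n^{\alpha_0},\qquad \alpha_0>1. \tag{1.2}$$
The window contains about $n\eta$ strongly dependent eigenvalues, which a test could use in any way it likes. What is the largest power it can have?

### 1.1 Some related results

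Put $\phi=p/n$ and $\mathfrak m_k(\Sigma)=p^{-1}\operatorname{tr}\Sigma^k$. The power analysis in [7, Theorem 3.2] concerns alternatives with
$$\phi^{1/2}|\mathfrak m_1(\Sigma_1)-\mathfrak m_1(\Sigma_2)|+\phi^{-1/2}|\mathfrak m_2(\Sigma_1)-\mathfrak m_2(\Sigma_2)|\gg \frac1{n\eta^2}. \tag{1.3}$$
It builds on the local central limit theorem (CLT) of Ding and Wang [8]. Results of this kind describe particular statistics and do not bound the power of other tests.

Power envelopes are known for tests that use the whole spectrum to detect spikes when $p\asymp n$ [14, 18]. Dobriban [9] found the best linear spectral statistic for such problems under a general background covariance. Those envelopes come from the joint density of all eigenvalues. In our problem almost all eigenvalues are integrated out, and the ranks of the observed ones are unknown. We know of no earlier power envelope in this setting.

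Total variation approximations of Wishart matrices appear in [6] for $\Sigma=I$. For general $\Sigma$, the off-diagonal part is approximated by a Gaussian matrix in [5], which for well-conditioned $\Sigma$ requires $p\gg n^3$. Eigenvalue counts in mesoscopic arcs of the circular unitary ensemble are compared in [17].

### 1.2 An overview of our results

For Gaussian data, Theorem 3.1 gives the power of the most powerful window test. Theorem 3.2 treats tests that must be valid for every common covariance matrix.

Corollary 3.1 gives the detection boundaries below. We normalize $\mathfrak m_2(\Sigma_1)=1$ and write $\Delta=\phi^{1/2}(\mathfrak m_1(\Sigma_2)-\mathfrak m_1(\Sigma_1))$ and $\Delta_2=\mathfrak m_2(\Sigma_2)-1$.

| Alternative | Window | Rate in (1.3) | Exact boundary |
|---|---|---|---|
| $\Sigma_1=I$, $\Sigma_2=(1+\delta)I$, $\delta>0$ | at the median | $\Delta\asymp\frac1{n\eta^2}$ | $\Delta\asymp\min\{\frac1{n\eta^2},\frac{\sqrt\phi}{n\eta},\frac1{\sqrt{n\eta}}\}$ |
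| $\Sigma_2=(1+\delta)\Sigma_1$, $\delta>0$ | off-center in the bulk | not treated | $\Delta\asymp\frac1{n\eta}$ |
| equal traces, second moment difference dominant | at the median | $\Delta_2\asymp\frac{\sqrt\phi}{n\eta^2}$ | $\Delta_2\asymp\frac1{n\eta}$ |

The proof has three parts.

First, throughout (1.2), we approximate the spectrum in total variation by a log-gas with a smooth convex potential. This uses an expansion of the score function and a logarithmic Sobolev inequality.

Second, we show that after unfolding, the law of a window does not depend on the population or on the location. Here we use the frozen-boundary measures of Erdős and Yau [10], the coupling and homogenization ideas of [4, 15], and the method of characteristics [3, 12].

The alternative therefore acts on the window as a smooth displacement of the eigenvalues. Third, we extend this displacement outside the window in the least detectable way. Its likelihood ratio is computed by a change of variables, following [1, 13, 16, 19].

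### 1.3 Organization of the paper

Section 2 introduces the tests. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Methodology

### 2.1 Construction of test statistics

We study one data split, in the centered model of [7, Section 3]. Let $X,Y$ be $p\times n$ matrices with standardized entries. Let $\{\lambda_j\}$ and $\{\mu_j\}$ be the eigenvalues, in increasing order, of
$$Q_x=(pn)^{-1/2}X^\top\Sigma_1X,\qquad Q_y=(pn)^{-1/2}Y^\top\Sigma_2Y.$$

**Definition 2.1.** Let $\mathsf W=[E-\eta,E+\eta]$. A *window test* is a possibly randomized test based on the two sets $\{\lambda_j\}\cap\mathsf W$ and $\{\mu_j\}\cap\mathsf W$.

The center $E$ is nonrandom unless stated otherwise. For a kernel $f$ supported in $[-1,1]$, define
$$\mathbb T(f)=\sum_jf\Big(\frac{\lambda_j-E}\eta\Big)-\sum_jf\Big(\frac{\mu_j-E}\eta\Big).$$
The statistic of [7] has this form, with $E=\gamma$ and $f$ odd. For any $f$ on $\mathbb R$, put
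$$\mathcal D(f)=\iint_{\mathbb R^2}\Big(\frac{f(s)-f(t)}{s-t}\Big)^2ds\,dt,\qquad \mathsf v(f)=\frac{\mathcal D(f)}{2\pi^2}.$$

### 2.2 Test procedure

An odd kernel cannot detect a constant difference between two densities. Adding an even kernel repairs this. Fix a nonzero, even, nonnegative $f_1\in C_c^\infty(-1,1)$ and set $f_2(t)=tf_1(t)$. Reject (1.1) when
$$\frac{\mathbb T(f_1)^2}{2\mathsf v(f_1)}+\frac{\mathbb T(f_2)^2}{2\mathsf v(f_2)} \tag{2.1}$$
exceeds the $(1-\alpha)$-quantile of $\chi^2_2$. Theorem 3.2 suggests taking $f_1$ close to $\sqrt{1-t^2}$.

## 3 Theoretical guarantees

We write $\Phi$ for the standard normal distribution function, $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ and $\varepsilon=\phi^{-1/2}$. The level $\alpha\in(0,1)$ is fixed. The notation $A\lesssim B$ means $A=O(B)$.

### 3.1 Some background in random matrix theory

**Assumption 3.1.** For a constant $\tau\in(0,1)$:

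1. Condition (1.2) holds and $n^{-1+\tau}\le\eta\le n^{-\tau}$.
2. The entries of $X$ and $Y$ are independent $\mathcal N(0,1)$. The eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[\tau,\tau^{-1}]$.
3. The window is in both bulks: $|E-\phi^{1/2}\mathfrak m_1(\Sigma_a)|\le(2-\tau)\mathfrak m_2(\Sigma_a)^{1/2}$ for $a=1,2$.

Let $\pi_a$ be the empirical spectral distribution of $\Sigma_a$. By [8, Lemma 2.3], for $z\in\mathbb C_+$ the equation $z=-1/m+\mathcal R_a(m)$ has a unique solution $m_a(z)\in\mathbb C_+$, where
$$\mathcal R_a(m)=\int\frac{\phi^{1/2}\sigma\,\pi_a(d\sigma)}{1+\varepsilon\sigma m}
=\phi^{1/2}\mathfrak m_1(\Sigma_a)-\mathfrak m_2(\Sigma_a)m+\varepsilon m^2\!\int\frac{\sigma^3\,\pi_a(d\sigma)}{1+\varepsilon\sigma m}. \tag{3.1}$$
It is the Stieltjes transform of a density $\varrho_a$ supported on an interval of bounded length [8, Lemma 2.5]. Let $F_a$ be its distribution function.

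The equation is an $O(\varepsilon)$ perturbation of the semicircle equation. By the implicit function theorem, $m_a$ extends analytically and boundedly to a disc of fixed radius around $E$. So near $E$ the density $\varrho_a$ is bounded below, and each of its derivatives is bounded uniformly in $n$.

**Lemma 3.1.** Under Assumption 3.1 the following hold for $Q_x$, and likewise for $Q_y$.

(a) Let $nF_1(\omega_j)=j-1$, with $\omega_1$ the lower edge. For all $c,D>0$ and large $n$, with probability at least $1-n^{-D}$,
$$|\lambda_j-\omega_j|\le n^{c-2/3}\min\{j,n+1-j\}^{-1/3}\quad\text{for all }j. \tag{3.2}$$

(b) For $f\in C_c^2(\mathbb R)$,
$$\sum_jf\Big(\frac{\lambda_j-E}\eta\Big)-n\int f\Big(\frac{\lambda-E}\eta\Big)\varrho_1(\lambda)\,d\lambda\Rightarrow\mathcal N(0,\mathsf v(f)).$$

*Proof.* Part (a) is [7, Lemma A.2]. Part (b) is [8, Theorem 3.7 and Corollary 3.9], since for Gaussian data $\Sigma_1$ may be taken diagonal. ∎

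### 3.2 The power envelope

Define
$$h_n(t)=n(F_1-F_2)(E+\eta t)-n(F_1-F_2)(E).$$
If $h(\cos\theta)=a_0+\sum_{k\ge1}a_k\cos k\theta$, put
$$I[h]=\frac{\pi^2}2\sum_{k\ge1}ka_k^2,\qquad I_n=I[h_n]. \tag{3.3}$$

**Theorem 3.1.** Suppose Assumption 3.1 holds. The most powerful level $\alpha$ window test of the pair of covariance matrices $(\Sigma_1,\Sigma_1)$ against $(\Sigma_1,\Sigma_2)$ has power
$$\Phi\big(\sqrt{I_n}-z_{1-\alpha}\big)+o(1).$$

*Proof.* See Section A.2. ∎

This bounds the power of every two sample window test, but the test that attains it uses $\Sigma_1$. Call a sequence of window tests *valid* if its rejection probability is at most $\alpha+o(1)$ along every sequence $\Sigma_1=\Sigma_2$ that satisfies Assumption 3.1 for some $\tau$. Let $w_n$ be the 1-Wasserstein distance between $\pi_1$ and $\pi_2$, and set
$$d_n=\phi^{1/2}|\mathfrak m_1(\Sigma_1)-\mathfrak m_1(\Sigma_2)|+|\mathfrak m_2(\Sigma_1)-\mathfrak m_2(\Sigma_2)|+\varepsilon w_n.$$

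**Theorem 3.2.** Suppose Assumption 3.1 holds.

1. Suppose $h_n\to h$ in $C^1[-1,1]$ and $I[h]>0$. For nonzero $f\in C_c^\infty(-1,1)$, the test that rejects when $\mathbb T(f)>z_{1-\alpha}\sqrt{2\mathsf v(f)}$ is valid. The supremum over $f$ of its limiting power is $\Phi(\sqrt{I[h]/2}-z_{1-\alpha})$. It is approached by smooth approximations of
$$f_*(\cos\theta)=\sum_{k\ge1}a_k\sin k\theta,\qquad 0\le\theta\le\pi. \tag{3.4}$$
2. If $n\eta d_n^2\to0$, every valid sequence of window tests has power at most $\Phi(\sqrt{I_n/2}-z_{1-\alpha})+o(1)$.

*Proof.* See Section A.2. ∎

**Remark 3.1.** The constant $n(F_1-F_2)(E)$ does not enter $I_n$. It is the amount by which the ranks of the observed eigenvalues shift. It can be a power of $n$ while every window test remains powerless.

**Remark 3.2.** Theorem 3.1 extends to a random center $\gamma$ that is independent of $(X,Y)$ and has the same law under both hypotheses. Suppose $\gamma$ satisfies condition 3 with probability tending to one, and $I_n(\gamma)\to I\in[0,\infty]$ in probability. Then the optimal power of tests based on $\gamma$ and the windows tends to $\Phi(\sqrt I-z_{1-\alpha})$.

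To see this, condition on $\gamma$. The theorem holds along all sequences of centers, hence uniformly in the center. Letting the conditional level depend on $\gamma$ gains nothing, because $\alpha\mapsto\Phi(\sqrt I-z_{1-\alpha})$ is concave.

### 3.3 Power analysis

Call $E$ *central* if it is within $o(\eta)$ of the median of $\varrho_1$. By (3.2), the median eigenvalue $\gamma$ of a third sample from the first population is central with probability tending to one.

**Corollary 3.1.** Suppose Assumption 3.1 holds and $\mathfrak m_2(\Sigma_1)=1$. Define $\Delta,\Delta_2$ as in Section 1.2.

1. Let $\Sigma_2=(1+\delta)\Sigma_1$ with $\delta>0$ and $\Delta\to0$. Put $\kappa=1/\mathfrak m_1(\Sigma_1)-2\mathfrak m_3(\Sigma_1)/3$. For central $E$,
$$\sqrt{I_n}=n\eta\Delta\left[\sqrt{\tfrac12\big(\kappa\varepsilon+\tfrac\Delta8\big)^2+\tfrac{\eta^2}{256}}+O(\varepsilon^2+\Delta^2)+o(\eta)\right].$$
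2. For the same alternative and $E=\phi^{1/2}\mathfrak m_1(\Sigma_1)+y$, with $0<|y|<2$ fixed,
$$I_n\sim\frac{y^2}{8(4-y^2)}\,n^2\eta^2\Delta^2.$$
3. Let $\operatorname{tr}\Sigma_1=\operatorname{tr}\Sigma_2$, $\Delta_2\to0$ and $\varepsilon w_n=o(|\Delta_2|)$. For central $E$, we have $I_n\sim n^2\eta^2\Delta_2^2/8$.

*Proof.* See Section A.2. ∎

**Remark 3.3.** Suppose $\eta\ge\max\{\phi^{-1/2},n^{-1/3}\}$. Then in part 1 every window test is asymptotically powerless when $\Delta\ll1/(n\eta^2)$, so the rate in (1.3) is optimal for these alternatives.

For $\Sigma_1=I$ we have $\kappa=1/3$ and $\sqrt{I_n}\asymp n\eta\Delta(\varepsilon+\Delta+\eta)$. This gives the first row of the table, and shows that (1.3) can be improved for narrower windows. Part 2 shows that any fixed off-center window carries more information about a change of scale than the window at the median.

**Remark 3.4.** Under the null, (2.1) converges to $\chi_2^2$ by Lemma 3.1(b), since even and odd kernels are $\mathcal D$-orthogonal. In all three rows of the table, the proof of the corollary shows that $h_n'$ is affine to leading order. Hence (2.1) is consistent there whenever $I_n\to\infty$. In part 3, by contrast, the drift $\int fh_n'$ of any odd kernel is $o(\sqrt{I_n})$.

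## 4 Discussions

Our upper bounds on power are proved for Gaussian data. They constrain any procedure meant to work over a class of distributions containing the Gaussians, but we do not claim the same envelope at a non-Gaussian distribution.

The results concern one split and one bulk window. The decision ratio of [7] combines windows from many different subsamples, so it is not a window test and our bounds do not apply to it. It would be interesting to know how much information repeated splitting recovers, and how much a window at the spectral edge contains.

## A Technical proof

### A.1 Preliminary results

Let $L\asymp n\eta$, and set
$$\psi=L^{\tau/200},\qquad K=\lfloor L\psi^{40}\rfloor,\qquad \Lambda=\{-K,\dots,K\}.$$
Then $K\le n^{1-\tau/2}$ and $\sqrt L\ge\psi^{100}$ for large $n$. The *unfolding map* of population $a$ is $U_a(\lambda)=n(F_a(\lambda)-F_a(E))$.

A *local gas* is a random pair $(\zeta,x)$, with $x=(x_i)_{|i|\le4K}$, that has the following properties.

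- **(G0)** Given $\zeta$, the vector $x$ has a density $\rho$ on a simplex $\{a<x_{-4K}<\dots<x_{4K}<b\}$ with $a<-3K$ and $b>3K$. This density is $\prod_{i<j}(x_j-x_i)\prod_i(x_i-a)(b-x_i)$ times a positive smooth function on the closed simplex.
- **(G1)** $\mathbb P(\max_i|x_i-i|>\psi)\le K^{-100}$.
- **(G2)** If $\max_j|x_j-j|\le20\psi$ and $|i|\le2K$, then $b_i:=\partial_i\log\rho$ satisfies
$$\Big|b_i(x)-\sum_{0<|j-i|\le K}\frac1{x_i-x_j}\Big|\le\frac{\psi^2}K.$$

We will use a second form of (G2). Put $v_i=\sum_{j\in\Lambda\setminus\{i\}}(i-j)^{-1}$, so that $|v_i|\lesssim|i|K^{-1}\log K$. Let $g$ be the smaller of the two gaps that separate $\Lambda$ from its complement. For $i\in\Lambda$,
$$b_i=\sum_{j\in\Lambda\setminus\{i\}}\frac1{x_i-x_j}-v_i+e_i,\qquad
\max_{|i|\le K/2}|e_i|\lesssim\frac{\psi^2}K,\qquad \sum_{i\in\Lambda}|e_i|\lesssim\psi^2\Big(1+\frac1g\Big). \tag{A.1}$$
To see this, subtract $\sum_{0<|j-i|\le K}(i-j)^{-1}=0$ in (G2). For $|i-j|>80\psi$, use $|(x_i-x_j)^{-1}-(i-j)^{-1}|\lesssim\psi(i-j)^{-2}$. Only $O(\psi^2)$ closer pairs cross the boundary of $\Lambda$.

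The next three propositions are proved in Sections A.3–A.5.

**Proposition A.1.** Under Assumption 3.1 there is a local gas such that the laws of $\{U_1(\lambda_j)\}\cap[-K,K]$ and $\{x_i\}\cap[-K,K]$ are at total variation distance $o(1)$. The same holds for $\{U_2(\mu_j)\}$.

**Proposition A.2.** Let $\xi_n\to\xi$ in $C^1(\mathbb R)$, with supports in a fixed compact set, and put $G(y)=y+\xi_n(y/L)$. Let $P$ be the law of a local gas $(\zeta,x)$. Let $P_1$ be the law of $(\zeta,G^{-1}x)$, where $G$ acts on each coordinate. Then under $P$,
$$\log\frac{dP_1}{dP}\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2),\qquad\sigma^2=\mathcal D(\xi)/2.$$

By the Neyman–Pearson lemma and Le Cam's lemmas, the optimal power for $P$ against $P_1$ then tends to $\Phi(\sigma-z_{1-\alpha})$. Their total variation distance tends to $2\Phi(\sigma/2)-1$.

**Proposition A.3.** For any two local gases, the laws of $\{x_i\}\cap[-2L,2L]$ and $\{x_i'\}\cap[-2L,2L]$ are at total variation distance $o(1)$.

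We also need the solution of two dual variational problems.

**Lemma A.1.** For a polynomial $h$,
$$\inf_\xi\tfrac12\mathcal D(\xi)=I[h]=\sup_f\frac{(\int fh')^2}{\mathsf v(f)}.$$
The infimum is over $\xi\in C_c^\infty(\mathbb R)$ equal to $h$ on a neighborhood of $[-1,1]$. The supremum is over nonzero $f\in C_c^\infty(-1,1)$.

*Proof.* Plancherel's identity and Cauchy–Schwarz give $(\int f\xi')^2\le\mathcal D(f)\mathcal D(\xi)/(4\pi^2)$. So the supremum is at most the infimum.

Recall that $\mathcal D(u)$ is $2\pi$ times the least Dirichlet energy of an extension of $u$ to $\mathbb C_+$. Let $\Psi(z)=\sum_{k\ge1}a_k(z-\sqrt{z^2-1})^k$, with the branch that vanishes at infinity. By conformal invariance, $\operatorname{Re}\Psi$ and $\operatorname{Im}\Psi$ each have energy $\frac\pi2\sum ka_k^2$ in $\mathbb C_+$. Their boundary values therefore both have $\mathcal D=2I[h]$.

The boundary value of $-\operatorname{Im}\Psi$ is $f_*$, extended by zero. Thus $\mathsf v(f_*)=I[h]/\pi^2$, while $\int f_*h'=I[h]/\pi$. Contracting and mollifying $f_*$ shows that the supremum is at least $I[h]$.

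The bounded function $a_0+\operatorname{Re}\Psi$ equals $h$ on $[-1,1]$. Make the same construction on $[-r,r]$; its energy is continuous as $r\downarrow1$. Multiply by a cutoff that decreases linearly in $\log|z|$ from $1$ at $|z|=M$ to $0$ at $|z|=M^2$. The cutoff has energy $O(1/\log M)$, so the added cost vanishes as $M\to\infty$. Mollifying away from $[-1,1]$ shows that the infimum is at most $I[h]$. ∎

### A.2 Proofs of Theorems 3.1 and 3.2 and Corollary 3.1

**Proof of Theorem 3.1.** We have $h_n(0)=0$ and $h_n^{(j)}=O(n\eta^j)$ on $[-3,3]$. So $h_n$ is within $o(1)$, in $C^1[-3,3]$, of its Taylor polynomial of degree $\lceil2/\tau\rceil$. Also $\sqrt{I[h]}\lesssim\|h'\|_\infty$, and $\sqrt{I[\cdot]}$ is a norm on the polynomials that vanish at $0$. Passing to subsequences, we may assume one of two cases:

- $h_n\to h$ in $C^1[-3,3]$ for a polynomial $h$;
- $I_n\to\infty$ and $h_n/\sqrt{I_n}\to h$, where $I[h]=1$.

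By Lemma 3.1(b), the statistic $\sum_jf((\mu_j-E)/\eta)$ is asymptotically normal with variance $\mathsf v(f)$ under each hypothesis. The two centerings differ by $\int fh_n'$. With Lemma A.1 this proves the lower bound on the optimal power in both cases. It remains to prove the upper bound in the first case.

The first sample has the same law under both hypotheses, so it can be ignored. Take $L=n\eta\varrho_1(E)$, and let $x$ be the local gas of population 1. The function $t_n(y)=(U_1^{-1}(Ly)-E)/\eta$ converges to the identity in $C^1[-2,2]$.

Let $\xi\in C_c^\infty(\mathbb R)$ equal $-h$ near $[-1,1]$. Using a fixed cutoff, choose $\xi_n\to\xi$ in $C^1$ with $\xi_n=-h_n\circ t_n$ near $[-1,1]$. The corresponding map $G$ satisfies
$$G\circ U_1=U_2\quad\text{on }\mathsf W.$$

Under the null, Proposition A.1 shows that the observation has the law of $U_1^{-1}(x)\cap\mathsf W$, up to $o(1)$ in total variation. Under the alternative, Propositions A.1 and A.3 give, with the same accuracy, the law of
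$$U_2^{-1}(x)\cap\mathsf W=U_1^{-1}(G^{-1}x)\cap\mathsf W.$$
So every window test is, up to $o(1)$, a test of $P$ against $P_1$. By Proposition A.2 its power is at most $\Phi(\sqrt{\mathcal D(\xi)/2}-z_{1-\alpha})+o(1)$. Minimize over $\xi$ using Lemma A.1. ∎

**Proof of Theorem 3.2.** Lemma 3.1(b) and independence give $\mathbb T(f)-\int fh_n'\Rightarrow\mathcal N(0,2\mathsf v(f))$. Under the null $h_n=0$. Any limit $h$ is a polynomial, as shown above. Part 1 now follows from Lemma A.1.

For part 2 we may again assume $h_n\to h$. Merge the $2p$ eigenvalues of $\Sigma_1$ and $\Sigma_2$ into one ordered list, and let $\Sigma_0$ have every second one as its spectrum. Its spectral distribution is within $O(1/p)$ of $(\pi_1+\pi_2)/2$ in Wasserstein distance.

By (3.1), $\mathcal R$ is affine in $\pi$, and $\mathcal R_1-\mathcal R_2=O(d_n)$ on bounded sets. The implicit function theorem gives, near $E$,
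$$\varrho_0=\tfrac12(\varrho_1+\varrho_2)+O(d_n^2+\phi^{1/2}/p).$$
The error multiplied by $n\eta$ tends to zero. Hence the functions $h_n$ of the pairs $(\Sigma_0,\Sigma_1)$ and $(\Sigma_0,\Sigma_2)$ converge to $-h/2$ and $h/2$.

A valid test has asymptotic level $\alpha$ at $(\Sigma_0,\Sigma_0)$. Apply the preceding construction to each of the two independent samples. The log-likelihood ratios add, and their total limiting variance can be made arbitrarily close to $2I[h/2]=I[h]/2$. ∎

**Proof of Corollary 3.1.** Write $\mathfrak m_k=\mathfrak m_k(\Sigma_1)$ and $y=\lambda-\phi^{1/2}\mathfrak m_1$. The equation for $m_1$ is $y=-1/m-m+\varepsilon\mathfrak m_3m^2+O(\varepsilon^2)$. With $y=2\cos\theta$, it gives
$$\varrho_1=\frac{\sin\theta}\pi+\varepsilon\mathfrak m_3\frac{\cos3\theta}{2\pi\sin\theta}+O(\varepsilon^2)$$
in the bulk, and this expansion may be differentiated. In particular, near $y=0$,
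$$\frac{(\lambda\varrho_1)'}{\phi^{1/2}\mathfrak m_1}=-\frac{y+3\varepsilon\mathfrak m_3}{4\pi}+\frac\varepsilon{\pi\mathfrak m_1}+O(y^2+\varepsilon^2). \tag{A.2}$$

To locate the median, use the identity
$$\int\log(\lambda-z)\varrho_1(\lambda)\,d\lambda=-\log m-zm-1+\phi\int\log(1+\varepsilon\sigma m)\,\pi_1(d\sigma),$$
which is checked by differentiating in $z$ and letting $z\to\infty$. Its right side is stationary in $m$. At $y=0$ we may therefore substitute $m=\mathrm i$ with error $O(\varepsilon^2)$. Taking imaginary parts gives $\pi F_1=\pi/2+\varepsilon\mathfrak m_3/3+O(\varepsilon^2)$. So the median is at $y=-\varepsilon\mathfrak m_3/3+O(\varepsilon^2)$.

For $\Sigma_2=(1+\delta)\Sigma_1$ we have $F_2(\lambda)=F_1(\lambda/(1+\delta))$. Hence
$$h_n'(t)=n\eta\int_0^{\log(1+\delta)}e^{-u}\,(\lambda\varrho_1)'\big(e^{-u}(E+\eta t)\big)\,du.$$
For central $E$, inserting (A.2) gives
$$h_n'(t)=\frac{n\eta\Delta}\pi\Big[\kappa\varepsilon+\frac\Delta8-\frac{\eta t}4+O(\varepsilon^2+\Delta^2)+o(\eta)\Big].$$
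If $h'=a_1+4a_2t$, then $I[h]=\frac{\pi^2}2(a_1^2+2a_2^2)$. Together with $\sqrt{I[h]}\lesssim\|h'\|_\infty$, this proves part 1.

In part 2 the same integral gives $h_n'\sim-n\eta\Delta y/(2\pi\sqrt{4-y^2})$. In part 3 we have $\mathcal R_2-\mathcal R_1=-\Delta_2m+o(|\Delta_2|)$ and $m_1=\mathrm i+o(1)$ on the window. Linearizing the equation gives $m_2-m_1\sim-\mathrm i\Delta_2/2$, so $h_n'\sim n\eta\Delta_2/(2\pi)$. Both parts follow. ∎

### A.3 Proof of Proposition A.1

Drop the population index and take $\Sigma$ diagonal. For bounded deterministic diagonal matrices $B$, put
$$H[B]=\frac{X^\top BX-(\operatorname{tr}B)I}{\sqrt{pn}},\qquad H=H[\Sigma],\qquad N=(\mathfrak m_1+\varepsilon H)^{-1}=p(X^\top\Sigma X)^{-1}.$$
Thus $Q_x=H+\phi^{1/2}\mathfrak m_1$. By standard bounds for Gaussian matrices, $\|H[B]\|$ and $\|N\|$ have bounded moments of every fixed order. Also $\|H\|\le C$ outside an event of probability $e^{-cn}$.

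Write $\langle\cdot\rangle=n^{-1}\operatorname{tr}$. Call a matrix *tame* if it is a sum of boundedly many terms $c\,w_0\langle w_1\rangle\cdots\langle w_r\rangle$. Here $c$ is deterministic and bounded, $r$ is bounded, and the $w_j$ are words of bounded length in the letters $N$ and $H[B]$. Tame matrices have operator norm bounded in $L^2$.

**Step 1: the score.** For a vector field $\mathcal Y(X)$, let $\nabla^*\mathcal Y=\operatorname{tr}(X^\top\mathcal Y)-\operatorname{div}\mathcal Y$. Gaussian integration by parts reads $\mathbb E[\partial_{\mathcal Y}\varphi]=\mathbb E[\varphi\nabla^*\mathcal Y]$. The moment bounds justify it for the fields used below.

Put $\partial^B_{ab}=(pn)^{-1/2}\sum_s(BX)_{sa}\,\partial/\partial X_{sb}$. For an $n\times n$ matrix $M(X)$, direct calculation gives
$$\frac{\nabla^*(BXM)}{\sqrt{pn}}=\operatorname{tr}(H[B]M)-\sum_{a,b}\partial^B_{ab}M_{ab}, \tag{A.3}$$
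$$\partial^B_{ab}H[C]=\frac{\mathbf e_b\mathbf e_a^\top\Gamma+\Gamma\mathbf e_a\mathbf e_b^\top}n,\qquad\Gamma=\frac{\operatorname{tr}BC}pI+\varepsilon H[BC], \tag{A.4}$$
and $\partial^B_{ab}N=-\varepsilon N(\partial^B_{ab}H)N$.

For a constant symmetric matrix $S$, the field $\varepsilon XNS/2$ moves $H$ in the direction $S$. Applying (A.3) and (A.4) to it shows that the density $\mathfrak f$ of $H$ satisfies $\nabla\log\mathfrak f=-\frac n2\mathcal S$, where $\mathcal S$ is the symmetric part of
$$\big(\mathbb E[H[I]\mid H]+\varepsilon(1+n^{-1})\big)N. \tag{A.5}$$

**Step 2: conditional expectations.** Call $H[B]$ *transverse* if $\operatorname{tr}B\Sigma=0$. Every $H[B]$ is a bounded multiple of $H$ plus a transverse letter. Let $P$ be a tame term with $k\ge1$ transverse letters, whose other letters are $H$ or $N$. We claim that
$$\mathbb E[P\mid H]=\mathbb E[P'+\varepsilon P''\mid H], \tag{A.6}$$
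where $P',P''$ are tame and each term of $P'$ has $k-2$ transverse letters. If $k=1$, then $P'=0$.

For a constant matrix $S$, single out one transverse letter and write $\langle SP\rangle=\operatorname{tr}(H[B]M)$. The field
$$\mathcal Y=BXM-\varepsilon XNH[\Sigma B]M$$
satisfies $X^\top\Sigma\mathcal Y=0$. It leaves $H$ fixed, so $\mathbb E[\nabla^*\mathcal Y\mid H]=0$.

Expand this identity by (A.3) and (A.4). Each derivative term contracts two letters and inserts $\Gamma$. A contraction within one normalized trace gives a product of two normalized traces, plus $n^{-1}$ times a single one. A contraction between two normalized traces gives terms equal to $n^{-2}$ times a single one. All letters are symmetric, so every resulting term is $\langle S\cdot\text{tame}\rangle$.

Apart from $\langle SP\rangle$ itself, a term lacks a factor $\varepsilon$ only if it comes from the scalar part $p^{-1}\operatorname{tr}BC$ of $\Gamma$. This part vanishes for $C=\Sigma$, so such a term removes two transverse letters. This proves (A.6).

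Now $H[I]$ equals $(\mathfrak m_1/\mathfrak m_2)H$ plus a transverse letter. By (1.2), there is a fixed $J$ with $\varepsilon^J\le\varepsilon/n$. Iterate (A.6) until every term either has no transverse letter or carries the factor $\varepsilon^J$. Expand $N$ in powers of $\varepsilon H$ to the same order. Then (A.5) becomes
$$\mathcal S=H/\mathfrak m_2+\varepsilon\widetilde P+O(\varepsilon/n),$$
where $\widetilde P$ is a polynomial in $H$ and the traces $\langle H^k\rangle$. The error is measured by the $L^2$ norm of the operator norm.

The Gaussian Poincaré inequality gives $\operatorname{Var}\langle H^k\rangle\lesssim n^{-2}$. So we may replace these traces by their means, and obtain
$$\mathcal S=H/\mathfrak m_2+\varepsilon q(H)+O(\varepsilon/n), \tag{A.7}$$
where $q$ is a deterministic polynomial with bounded degree and coefficients.

**Step 3: a log-gas.** Define $V$ by $V'(y)=y/\mathfrak m_2+\varepsilon\chi(y)q(y)$, where $\chi$ is a smooth cutoff equal to one on $[-C,C]$. Then $V''\ge c>0$ for large $n$. The law proportional to $\exp(-\frac n2\operatorname{tr}V(H))$ therefore satisfies a logarithmic Sobolev inequality with constant $O(1/n)$. By (A.7), the relative entropy of $\mathfrak f$ with respect to this law is at most
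$$Cn^{-1}\,n^2\,\mathbb E\|\mathcal S-V'(H)\|_F^2\lesssim\varepsilon^2.$$
Absorb the shift $\phi^{1/2}\mathfrak m_1$ into $V$. By Pinsker's inequality, the spectrum of $Q_x$ is within $O(\varepsilon)$ in total variation of the law
$$\mu_V\propto\prod_{i<j}(\lambda_j-\lambda_i)\,e^{-\frac n2\sum_iV(\lambda_i)},\qquad\lambda_1<\dots<\lambda_n.$$

The law $\mu_V$ is log-concave. The set (3.2) is convex and symmetric about $(\omega_j)$, and its $\mu_V$-probability is at least $3/4$. By Borell's lemma [2], the complement of its dilation by $t\ge1$ has probability at most $e^{-c't}$. Taking $t=n^c$ shows that Lemma 3.1(a) also holds under $\mu_V$.

Next we show that, uniformly near $E$,
$$V'(\lambda)=2\,\mathrm{p.v.}\!\int\frac{\varrho(\lambda')\,d\lambda'}{\lambda-\lambda'}+O(n^{-1+o(1)}). \tag{A.8}$$
For smooth $\xi$ supported near $E$, integration by parts under $\mu_V$ gives
$$\mathbb E\Big[\sum_{i<j}\frac{\xi(\lambda_i)-\xi(\lambda_j)}{\lambda_i-\lambda_j}+\sum_i\xi'(\lambda_i)-\frac n2\sum_i\xi(\lambda_i)V'(\lambda_i)\Big]=0.$$
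By (3.2), $\sum_j|\lambda_j-\omega_j|\le n^{o(1)}$ with overwhelming probability. Writing $D$ for the error term in (A.8), we get $|\int\xi D\varrho|\le n^{-1+o(1)}\|\xi\|_{C^2}$.

All derivatives of $D\varrho$ are bounded near $E$. Let $\xi$ be an approximate identity of width $r$ whose moments of orders $1,\dots,k$ vanish. This gives $|D|\lesssim n^{-1+o(1)}r^{-3}+r^k$. Taking $r=n^{-c}$ with $c$ small, and then $k$ large, proves (A.8).

**Step 4: freezing the outside.** Under $\mu_V$, shift the labels so that the quantile closest to $E$ has label $0$. Put $x_i=U(\lambda_i)$ for $|i|\le4K$, and let $\zeta$ consist of the remaining eigenvalues. Condition on the event that $\zeta$ satisfies (3.2) with a sufficiently small $c$. This changes the law by $O(n^{-D})$ for every $D$, and (G0) and (G1) follow.

For (G2), write $U^{-1}(x)=E+\mathsf g(x/n)$, so that $\mathsf g'=1/\varrho$. By (A.8),
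$$b_i=\frac{\mathsf g'(x_i/n)}n\Big[\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}-n\,\mathrm{p.v.}\!\int\frac{\varrho(\lambda)\,d\lambda}{\lambda_i-\lambda}\Big]+O(\psi/n).$$
Split the sum at $|j-i|=K$ and the integral at $|U(\lambda)-x_i|=K$. By the bounds on the particle locations, the two far parts cancel up to a contribution $O(\psi/K)$ to $b_i$.

In the near parts, with $x=U(\lambda)$, we have $n\varrho\,d\lambda=dx$ and
$$\frac{\mathsf g'(x_i/n)}{n(\lambda_i-\lambda)}=\frac1{x_i-x}+\frac1n\mathsf k\Big(\frac{x_i}n,\frac xn\Big),\qquad \mathsf k(a,b)=\frac{\mathsf g'(a)}{\mathsf g(a)-\mathsf g(b)}-\frac1{a-b}.$$
The principal value integral of $1/(x_i-x)$ vanishes. The function $\mathsf k$ is bounded in $C^1$, so its contributions to the sum and to the integral differ by $O(\psi/n)$. This proves (G2). ∎

### A.4 Proof of Proposition A.2

For fixed $t\in\mathbb R$, let $G_t(y)=y+t\xi_n(y/L)$, and let $P_t$ be the law of $(\zeta,G_t^{-1}x)$. Then
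$$\frac{dP_t}{dP}=\frac{\rho(G_tx)}{\rho(x)}\prod_iG_t'(x_i).$$
Put $\xi_i=\xi_n(x_i/L)$ and $q_{ij}=(\xi_i-\xi_j)/(x_i-x_j)=O(1/L)$. Work on the event $\mathcal B=\{\max_i|x_i-i|\le2\psi\}$, where only $O(L)$ particles move. Integrating (A.1) along $s\mapsto G_sx$ gives
$$\log\frac{dP_t}{dP}=\sum_{i<j\in\Lambda}\log(1+tq_{ij})-t\sum_i\xi_iv_i+\sum_i\log\Big(1+\frac tL\xi_n'\Big(\frac{x_i}L\Big)\Big)+O\Big(\frac{L\psi^2}K\Big).$$

By Riemann summation, $\sum_{i<j}q_{ij}^2\to\mathcal D(\xi)/2=\sigma^2$, uniformly on $\mathcal B$. Hence, uniformly on $\mathcal B$,
$$\log\frac{dP_t}{dP}=tS_n-\frac{t^2\sigma^2}2+o(1),$$
where $S_n$ does not depend on $t$. Since $G_t$ moves points by $O(1)$, (G1) gives $P_t(\mathcal B)\to1$. Therefore $\mathbb E_P[\mathbf 1_{\mathcal B}e^{tS_n}]\to e^{t^2\sigma^2/2}$ for every $t$. It follows that $S_n\Rightarrow\mathcal N(0,\sigma^2)$. ∎

### A.5 Proof of Proposition A.3

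**Lemma A.2.** For a local gas and $|j|\le3K/2$, we have $\mathbb E[\mathbf 1_{\mathcal B}/(x_{j+1}-x_j)]\lesssim\psi\log K$.

*Proof.* All cutoffs here take values in $[0,1]$. Let $\Theta=\prod_i\theta((x_i-i)/\psi)$, where $\theta$ is smooth, equals one on $[-2,2]$ and is supported in $[-3,3]$. Let $\chi$ equal one within $4\psi$ of $j$, vanish beyond distance $5\psi$, and satisfy $|\chi'|\lesssim1/\psi$.

The density vanishes on the boundary of the simplex. So integration by parts gives $\mathbb E[\Theta\sum_{i>j}\chi(x_i)b_i]=O(1)$. Insert (G2). The interactions of $i>j$ with $k\le j$ are nonnegative, and they include $1/(x_{j+1}-x_j)$. The remaining interactions sum to
$$\sum_{j<i<k\le i+K}\frac{\chi(x_i)-\chi(x_k)}{x_i-x_k}=O(\psi\log K).\qquad∎$$

Fix $s\in[0,1]$. By Lemma A.1 with $h$ constant and the scale invariance of $\mathcal D$, there are functions $\xi$ equal to $-s$ on $[-3,3]$ with $\mathcal D(\xi)$ arbitrarily small. By Proposition A.2, translating a local gas by $s$ therefore changes its law on $[-2L,2L]$ by $o(1)$ in total variation. So it suffices to compare the two gases after each has been translated by an independent uniform variable on $[0,1]$.

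Set
$$T=L\psi^{20},\qquad\ell=\sqrt L,\qquad \mathsf P_r(y)=\frac r{\pi(y^2+r^2)},\qquad\varpi_a=\frac L{L^2+a^2}.$$

**Step 1: the coupling.** Let $(p_i)_{i\in\Lambda}$ be probability weights proportional to $\mathsf P_{\pi T}(i)$, and put $A(x)=\sum_ip_i(x_i-i)$. Sample the two gases and a uniform $s\in[0,1]$ independently. Define $k\in\mathbb Z$ and $s'\in[0,1)$ by
$$k+s'=s+A(x)-A(x').$$
Then $s'$ is also uniform and independent of the gases.

Let $(\beta_i)_{i\in\mathbb Z}$ be independent Brownian motions, independent of these data. Keeping $\zeta,\zeta'$ fixed, solve
$$dx_i=b_i\,dt+\sqrt2\,d\beta_i,\qquad dx_j'=b_j'\,dt+\sqrt2\,d\beta_{j-k}.$$
The densities vanish linearly on the boundary of the simplex, so the boundary has zero capacity and is never reached. Each equation thus has a stationary, reversible strong solution; see [11]. At every fixed time, $x+s$ and $x'+s'$ have the two laws we wish to compare.

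Let $\mathcal G$ be the event that all $|x_i-i|$ and $|x_i'-i|$ are at most $\psi$ at time $0$ and at most $2\psi$ throughout $[0,2T]$. By the Lyons–Zheng decomposition [11], each coordinate increment is an average of a forward and a backward Brownian increment. Together with (G1) at integer times, this gives $\mathbb P(\mathcal G^c)\le K^{-90}$.

On $\mathcal G$ we have $|k|\le2\psi+1$. For $|i|\le3K$ put
$$X_i=x_i+s,\qquad X_i'=x_{i+k}'+s',\qquad u_i=X_i-X_i'.$$
Both $X_i$ and $X_i'$ are within $5\psi$ of $i$, and both are driven by $\beta_i$. Shifting the weights by $k$ changes them by $O(|k|/T)$ in $\ell^1$. So the choice of $k+s'$ gives
$$\sum_ip_iu_i(0)=O(\psi^2/T). \tag{A.9}$$

The drifts of $X$ and $X'$ have the form (A.1), with errors $e_i$ and $e_i'$. Let $\mathsf e=\sum_{i\in\Lambda}(|e_i|+|e_i'|)$. Summing Lemma A.2 over the $O(\psi)$ possible values of $k$ gives
$$\mathbb E[\mathbf 1_{\mathcal G}\mathsf e(t)]\lesssim\psi^5,\qquad t\le2T. \tag{A.10}$$

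**Step 2: short scales.** Let $c_{ij}=[(X_i-X_j)(X_i'-X_j')]^{-1}>0$ and $\mathcal E=\sum_{i<j\in\Lambda}c_{ij}(u_i-u_j)^2$. The noise cancels in $u$, so
$$\frac d{dt}\sum_{i\in\Lambda}u_i^2=-2\mathcal E+2\sum_{i\in\Lambda}u_i(e_i-e_i').$$
Hence $\mathbb E[\mathbf 1_{\mathcal G}\int_0^{2T}\mathcal E\,dt]\lesssim\psi^2K+\psi^6T\lesssim\psi^2K$. So there is a deterministic $t_*\in[T,T+L]$ with $\mathbb E[\mathbf 1_{\mathcal G}\mathcal E(t_*)]\lesssim\psi^{42}$.

On $\mathcal G$ we have $c_{ij}\gtrsim\mathsf P_\ell(i-j)/\ell$. Also $\sum_a\varpi_a^2\lesssim1/L$. By Cauchy–Schwarz, at time $t_*$,
$$\mathbb E\,\mathbf 1_{\mathcal G}\sum_{a\in\Lambda}\varpi_a\Big|\sum_{i\in\Lambda}\mathsf P_\ell(i-a)(u_i-u_a)\Big|\lesssim\Big(\frac{\ell\psi^{42}}L\Big)^{1/2}\le\psi^{-29}. \tag{A.11}$$

**Step 3: long scales.** Fix an integer $|a|\le T$. Put $r(t)=\ell+\pi(t_*-t)$ and $z=a+\mathrm ir(t)$. Let
$$S=\sum_{i\in\Lambda}\frac1{X_i-z},\qquad Z(t)=\sum_{i\in\Lambda}\big[\log(X_i-z)-\log(X_i'-z)\big],$$
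and define $S'$ from $X'$ in the same way. By Itô's formula and (A.1), the drift of $\sum_{i\in\Lambda}\log(X_i-z)$ is
$$-\frac12(S-\mathrm i\pi)^2-\frac{\pi^2}2-\frac12\sum_{i\in\Lambda}\frac1{(X_i-z)^2}-\sum_{i\in\Lambda}\frac{v_i-e_i}{X_i-z}.$$

On $\mathcal G$, both $S-\mathrm i\pi$ and $S'-\mathrm i\pi$ are $O(\psi/r+T/K)$, and $S-S'=O(\psi/r)$. Using the bounds on $v_i$ and $e_i$, the drift of $Z$ is
$$O\Big(\frac{\psi^2}{r^2}+\frac{\psi T\log K}{Kr}+\frac{\psi^2\log^2K+\mathsf e}K\Big).$$
Stop the martingale part of $Z$ when the bounds defining $\mathcal G$ first fail. Its quadratic variation is $O(\int\psi^2r^{-3}dt)=O(\psi^2/\ell^2)$. With (A.10) we obtain
$$\mathbb E\,\mathbf 1_{\mathcal G}|Z(t_*)-Z(0)|\lesssim\psi^2/\ell+\psi^5T/K\lesssim\psi^{-15}.$$

Taylor expansion gives $\operatorname{Im}Z=\pi\sum_{i\in\Lambda}\mathsf P_r(i-a)u_i+O(\psi^2/r)$. At time $0$, the kernel $\mathsf P_{r(0)}(\cdot-a)$ is within $O((|a|+L)/T)$ of $\mathsf P_{\pi T}$ in $\ell^1$. So (A.9) yields
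$$\mathbb E\,\mathbf 1_{\mathcal G}\Big|\sum_{i\in\Lambda}\mathsf P_\ell(i-a)u_i(t_*)\Big|\lesssim\psi^{-15}+\frac{\psi(|a|+L)}T.$$
Combine this with (A.11) and $\sum_{i\in\Lambda}\mathsf P_\ell(i-a)\ge1/2$. For $|a|>T$ use $|u_a|\lesssim\psi$. The result is
$$\mathbb E\,\mathbf 1_{\mathcal G}\sum_{|a|\le2K}\varpi_a|u_a(t_*)|\lesssim\psi^{-15}. \tag{A.12}$$

**Step 4: from closeness to total variation.** Work at time $t_*$. Let $R$ be uniform on $[2L,3L]$ and independent of everything else. Outside an event of probability $O(\psi^{-2})$, the following hold:

- $\mathcal G$ occurs;
- no particle of either system is within $\psi^{-2}$ of $\pm R$;
- the sets $\{i:|X_i|\le R\}$ and $\{i:|X_i'|\le R\}$ are the same set $J$.

The second statement holds because only $O(L)$ particles are relevant. The third follows from (A.12), because it fails with conditional probability at most $L^{-1}\sum_{|i|\le4L}|u_i|$.

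For each system separately, condition on its environment, its translation, $R$, and the labels and positions of its particles outside $[-R,R]$. Let $\nu,\nu'$ be the conditional laws of the inside configurations, computed under the two marginal laws. By convexity of total variation, the distance we want is at most $\mathbb E\,d_{TV}(\nu,\nu')$, where the expectation is over our coupling.

On the event above, let $\mathcal C$ be the convex set of ordered $y\in[-R,R]^J$ with $|y_i-i|\le5\psi$. By (G1), the expected masses of $\mathcal C^c$ under $\nu$ and $\nu'$ are at most $K^{-100}$.

On $\mathcal C$ we may apply (G2) to both densities, and the interactions within $J$ cancel. For $i\in J$ and $j\notin J$, both $|y_i-X_j|$ and $|y_i-X_j'|$ are at least $\max\{\psi^{-2},|i-j|-10\psi\}\gtrsim\psi^{-3}|i-j|$. Therefore
$$\Big|\partial_i\log\frac{d\nu}{d\nu'}\Big|\lesssim\psi^6\sum_{j\notin J,\,|j|\le2K}\frac{|u_j|}{(i-j)^2}+\frac{\psi^2}K.$$

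For $|j|\le6L$ we have $\sum_{i\in J}(i-j)^{-2}\lesssim\psi/(1+||j|-R|)$. For larger $|j|$ this sum is $O(L/j^2)$. Its average over $R$ is thus $O(\psi\varpi_j\log L)$.

Coordinates of points in $\mathcal C$ differ by at most $10\psi$. By (A.12), the expected oscillation of $\log(d\nu/d\nu')$ on $\mathcal C$ is therefore
$$O\big(\psi^{8}\psi^{-15}\log L+\psi^3L/K\big)=o(1).$$
Finally, $d_{TV}(\nu,\nu')$ is at most this oscillation plus $\nu(\mathcal C^c)+\nu'(\mathcal C^c)$. This completes the proof. ∎
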